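\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\epsilon}

\title{Adaptive Regret with $O(\log\log T)$ Experts: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online learner is adaptive if its regret is small on every time interval. Lu and Hazan showed that, for convex Lipschitz losses over $T$ rounds, $O(\log\log T/\eps)$ copies of online gradient descent suffice for regret $O(\sqrt{\log T}\,|I|^{(1+\eps)/2})$ on every interval $I$. Their proof covers $I$ by the lifetimes of many experts and solves the resulting recursion.

We prove this guarantee with a single telescoping sum. The experts have constant step sizes and are never restarted, and each interval is compared with just one of them. No covering or recursion is needed, and the leading constant drops from $48$ to $7$. We also give a short proof for the unmodified algorithm of Lu and Hazan.
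\end{abstract}

\section{Introduction}

In online convex optimization, a learner commits to a decision in each of $T$ rounds and then pays a convex loss. Small regret over the whole game is compatible with long stretches of bad play. Adaptive regret \cite{HS09,DGS15} rules this out by comparing the learner, on each interval, with the best decision for that interval.

The usual way to be adaptive is to run several copies of a base algorithm, called experts, and to average their predictions. The number of simultaneously active experts is the computational price, and the classical constructions pay $\Theta(\log T)$. The main theorem of Lu and Hazan \cite[Section~4]{LH22} lowers the price to $O(\log\log T/\eps)$ copies of online gradient descent (OGD), with regret
\[
O\Big(GD\sqrt{\log T}\,|I|^{\frac{1+\eps}{2}}\Big)
\]
on every interval $I$. Here $G$ is the Lipschitz constant and $D$ is the diameter of the domain.

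Their algorithm, Efficient Follow-the-Leading-History (EFLH), starts and discards experts on a doubly exponential schedule. In their analysis, a covering lemma finds an expert born near the end of $I$, and a potential argument bounds the regret since its birth. The rest of $I$ is treated by induction, which is closed by an inequality between fractional powers and a monotonicity argument. Most of these steps are there because the learner can be compared with an expert only from the moment that expert is born. This suggests a question:

\bigskip
\noindent\fbox{\begin{minipage}{\dimexpr\textwidth-2\fboxsep-2\fboxrule\relax}
\centering
Can the doubly logarithmic bound be proved by comparing\\ the learner with one expert over the whole interval?
\end{minipage}}
\bigskip

It can, once we add $1$ to every expert's weight in every round.

\subsection{Summary of Results}

Theorem~\ref{thm:main} gives the regret bound and the expert count of \cite{LH22}, under the same assumptions, for a simpler algorithm. All weights of this algorithm stay between $1$ and $T^2$, so the standard one-round inequalities can be summed from any starting time. It then remains only to choose a step size from a grid. The proof uses no outside result beyond Jensen's inequality and the nonexpansiveness of projections.

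The theorem in \cite{LH22} is stated for EFLH specifically, so we also prove that literal statement (Theorem~\ref{thm:eflh}). Cutting the interval into blocks of one fixed length disposes of at least half of it at once. This replaces the covering lemma, the fractional power inequality and the monotonicity argument. Neither of our theorems depends on the other. Table~\ref{tab} compares the proofs. We do not revisit the further results of \cite{LH22} on dynamic regret and on the limits of history lookback.

\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
Proof & Algorithm & Treatment of an interval of length $n$ & Constant\\
\hline
\cite{LH22} & EFLH & recursion $n\to n-n^{1-\eps}/2$ & $48c$\\
\hline
Theorem~\ref{thm:main} & Algorithm~\ref{alg:main} & one sum, no recursion & $7$\\
\hline
Theorem~\ref{thm:eflh} & EFLH & halving $n\to n/2$ & $48$\\
\hline
\end{tabular}
\caption{Three proofs with $O(\log\log T/\eps)$ experts. The last column multiplies $GD\sqrt{\log T}\,n^{(1+\eps)/2}$. The factor $c$ is left unspecified in the statement of \cite{LH22}.}
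\label{tab}
\end{table}

\subsection{Related Works}

The tools we use are known. Our contribution is the short argument obtained by combining them.

\paragraph{Adaptive regret and its cost.}
Follow-the-Leading-History is due to Hazan and Seshadhri \cite{HS09}. Daniely, Gonen and Shalev-Shwartz \cite{DGS15} obtained regret $O(\sqrt{|I|}\log T)$, and Jun et al.\ \cite{JOWW17} obtained $O(\sqrt{|I|\log T})$. Gy\"orgy, Linder and Lugosi \cite{GLL12} studied trade-offs between tracking regret and the number of experts. Zhao et al.\ \cite{ZXZZ23} reduce a different cost, the number of projections. The doubly exponential spacing of scales, which we keep, is the idea of \cite{LH22}.

\paragraph{Experts without restarts.}
OGD \cite{Z03} with a constant step size has a regret bound on every interval. Zhang, Lu and Yang \cite{ZLY20} use such experts, through warm starts, within a geometric covering. Closest to our algorithm is that of Zhang, Jiang, Yi and Yang \cite{ZJYY22}, which already avoids both restarts and coverings. It merges $\Theta(\log T)$ constant-step copies of OGD through a chain of Discounted-Normal-Predictors, which require a separate analysis of a confidence function built from the error function. We merge the copies in one step, and the analysis of that step is Lemma~\ref{lem:prod}.

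\paragraph{Multiplicative weights.}
Lemma~\ref{lem:prod} is the standard analysis of Prod \cite{CMS07} with one learning rate per expert \cite{GSE14}. It also underlies \cite{DGS15,LH22}. Pairing each rate with its own base learner appears in MetaGrad \cite{EK16}. Our additive term is an unnormalized form of Fixed Share \cite{HW98}, and the resulting recursion has the form of the Shiryaev--Roberts statistic \cite{R66}. Adamskiy et al.\ \cite{AKCV16} showed that Fixed Share amounts to starting a copy of each expert in every round. Chen, Luo and Wei \cite{CLW21} combine multiple rates with a floor on the weights to obtain interval regret bounds for experts.

\subsection{Paper Outline}
Section~\ref{sec:setting} fixes notation. Section~\ref{sec:main} contains the algorithm and its complete analysis. Section~\ref{sec:eflh} treats EFLH.

\section{Setting}\label{sec:setting}

In round $t=1,\dots,T$ the learner picks $x_t\in\K\subset\mathbb{R}^d$ and then observes a loss function $\ell_t$. Its regret on an interval $I\subset[1,T]$ consisting of $|I|$ rounds is
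\[
R(I)=\max_{u\in\K}\ \sum_{t\in I}\big(\ell_t(x_t)-\ell_t(u)\big).
\]

\begin{assumption}\label{ass}
The set $\K$ is closed and convex, with Euclidean diameter $D$. Each $\ell_t$ is convex and $G$-Lipschitz, in the usual sense that it has a subgradient $\nabla\ell_t(x)$ of norm at most $G$ at every $x\in\K$.
\end{assumption}

We write $\Pi$ for Euclidean projection onto $\K$ and $\log$ for the natural logarithm. Every learner satisfies $R(I)\le GD|I|$, which already gives the regret bounds below if $\eps>1$ or $T=2$. We therefore take $0<\eps\le1$ and $T\ge3$, so that $\log T\ge1$. In the proofs we divide points by $D$ and losses by $GD$, so that $G=D=1$. Both algorithms below are invariant under this rescaling.

\section{A Simpler Adaptive Regret Algorithm}\label{sec:main}

\begin{algorithm}[ht]
\caption{Adaptive regret without restarts}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $\eta_0=1$ and $\eta_k=\frac12\eta_{k-1}^{1+\eps}$. Let $N$ be the first index with $\eta_N\le1/T$.
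\STATE For $k=1,\dots,N$, choose any $y_{1,k}\in\K$ and set $w_{1,k}=1$.
\FOR{$t=1,\dots,T$}
\STATE Play $x_t=\sum_{k=1}^N\eta_kw_{t,k}\,y_{t,k}\big/\sum_{k=1}^N\eta_kw_{t,k}$.
\STATE For $k=1,\dots,N$, set
\begin{align*}
y_{t+1,k}&=\Pi\Big(y_{t,k}-\eta_k\frac DG\nabla\ell_t(y_{t,k})\Big),\\
w_{t+1,k}&=w_{t,k}\Big(1+\eta_k\frac{\ell_t(x_t)-\ell_t(y_{t,k})}{GD}\Big)+1.
\end{align*}
\ENDFOR
\end{algorithmic}
\end{algorithm}

A restart renews two things: an expert's prediction and its weight. With a constant step size the prediction needs no renewal, because any point of $\K$ is an acceptable starting point for OGD. The weight only needs protection from becoming tiny, and the ``$+1$'' in Algorithm~\ref{alg:main} provides it. Every round can then serve as the first round of the analysis.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, Algorithm~\ref{alg:main} runs $N=O(\log\log T/\eps)$ OGD experts, and every interval $I\subset[1,T]$ satisfies
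\[
R(I)\le 7\,GD\sqrt{\log T}\,|I|^{\frac{1+\eps}{2}}.
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}

We begin with the effect of one multiplicative update.

\begin{lemma}\label{lem:prod}
Take finitely many points $y_i\in\K$, weights $w_i>0$ and rates $\eta_i\in(0,\frac12]$. Put
\[
x=\frac{\sum_i\eta_iw_iy_i}{\sum_i\eta_iw_i},\qquad r_i=\ell_t(x)-\ell_t(y_i),\qquad \hat w_i=w_i(1+\eta_ir_i).
\]
Then $\hat w_i>0$, $\ \sum_i\hat w_i\le\sum_iw_i$, and $\ \eta_ir_i\le\log\hat w_i-\log w_i+\eta_i^2$.
\end{lemma}

\begin{proof}
Positivity follows from $|r_i|\le1$. The second claim says that $\sum_i\eta_iw_ir_i\le0$, which is Jensen's inequality. For the third, put $z=\eta_ir_i$ in $\log(1+z)-z+z^2\ge0$. This inequality holds for $z\ge-\frac12$, since its left side vanishes at $0$ and has derivative $z(1+2z)/(1+z)$.
\end{proof}

\paragraph{Counting experts and bounding weights.}
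The definition of the rates gives
\[
\log_2(1/\eta_k)=\sum_{j=0}^{k-1}(1+\eps)^j\ge\max\big\{(1+\eps)^{k-1},\,k\big\}.
\]
Hence $N\le1+\lceil\log_{1+\eps}\log_2T\rceil=O(\log\log T/\eps)$, and also $N\le\lceil\log_2T\rceil\le T-1$. The total weight starts at $N$, and by Lemma~\ref{lem:prod} it grows by at most $N$ per round. Therefore
\begin{equation}\label{eq:range}
1\le w_{t,k}\le N(T+1)\le T^2\qquad\text{for all $k$ and all $t\le T+1$.}
\end{equation}

\paragraph{Telescoping.}
Fix $u\in\K$ and an expert $k$, and drop the index $k$. Since $w_{t+1}$ exceeds the weight $\hat w$ of Lemma~\ref{lem:prod},
\begin{equation}\label{eq:meta}
\eta\big(\ell_t(x_t)-\ell_t(y_t)\big)\le\log w_{t+1}-\log w_t+\eta^2.
\end{equation}
Projection is nonexpansive, so $\|y_{t+1}-u\|^2\le\|y_t-u\|^2-2\eta\nabla\ell_t(y_t)^\top(y_t-u)+\eta^2$. By convexity,
\begin{equation}\label{eq:ogd}
\eta\big(\ell_t(y_t)-\ell_t(u)\big)\le\tfrac12\|y_t-u\|^2-\tfrac12\|y_{t+1}-u\|^2+\tfrac12\eta^2.
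\end{equation}
Add \eqref{eq:meta} and \eqref{eq:ogd}, and sum over an interval $I$ of length $n$. The logarithms telescope to at most $2\log T$ by \eqref{eq:range}. The distance terms telescope to at most $\frac12\le\frac12\log T$. Thus
\begin{equation}\label{eq:key}
R(I)\le\frac{5\log T}{2\eta_k}+\frac{3\eta_kn}{2}\qquad\text{for every }k=1,\dots,N.
\end{equation}

\paragraph{Choosing the expert.}
Let $\theta=\sqrt{(\log T)/n}$. If $\theta\ge1$, then $R(I)\le n\le\sqrt{n\log T}$. Otherwise $\eta_N\le\theta<\eta_0$, so $\eta_k\le\theta<\eta_{k-1}$ for some $1\le k\le N$. For this $k$ we have $\eta_k>\frac12\theta^{1+\eps}\ge\frac12\theta n^{-\eps/2}$, and \eqref{eq:key} gives
\[
R(I)\le\big(5n^{\eps/2}+\tfrac32\big)\sqrt{n\log T}\le7\sqrt{\log T}\,n^{\frac{1+\eps}{2}}.
\]
This proves Theorem~\ref{thm:main}.\qed

\medskip
The same argument works for $\eps=0$. It then gives the $O(\sqrt{|I|\log T})$ rate of \cite{JOWW17} with $\lceil\log_2T\rceil$ experts.

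\section{Revisiting the History Lookback Technique}\label{sec:eflh}

Algorithm~\ref{alg:eflh} is EFLH \cite[Algorithm~2]{LH22} in our notation. The weight stored there is our weight multiplied by $\gamma_k/(GD)$, and the points played are the same.

\begin{algorithm}[ht]
\caption{EFLH \cite{LH22}}
\label{alg:eflh}
\begin{algorithmic}[1]
\STATE Set $a_k=2^{(1+\eps)^k}$, $\ l_k=\lfloor a_k/2\rfloor+1$ and $\gamma_k=\min\{\frac12,\sqrt{(\log T)/l_k}\}$. Let $M$ be the last index with $a_M\le2T$.
\FOR{$t=1,\dots,T$}
\STATE For each $1\le k\le M$ with $l_k\mid t-1$, start an OGD expert of level $k$, with weight $1$ and rate $\gamma_k$. It stays active for $4l_k$ rounds.
\STATE Play the average $x_t$ of the active experts' predictions, weighted by rate times weight.
\STATE For each active expert, with prediction $y$ and rate $\gamma$, multiply its weight by $1+\gamma(\ell_t(x_t)-\ell_t(y))/(GD)$.
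\ENDFOR
\end{algorithmic}
\end{algorithm}

All experts start from the same point. We need an expert of level $k$ to have regret at most $\frac32GD\sqrt{l_k}$ over its first $m$ rounds, for each $m\le l_k$. For either constant step size $D/(G\sqrt{l_k})$ or $D/(G\sqrt{4l_k})$, this follows by summing \eqref{eq:ogd}. It also holds with step size $D/(G\sqrt\tau)$ in the expert's $\tau$th round, for which the regret after any $m$ rounds is at most $\frac32GD\sqrt m$ \cite[Theorem~3.1]{H16}.

\begin{theorem}[Lu and Hazan]\label{thm:eflh}
Under Assumption~\ref{ass}, Algorithm~\ref{alg:eflh} has at most $4M=O(\log\log T/\eps)$ active experts in each round, and every interval $I\subset[1,T]$ satisfies
\[
R(I)\le48\,GD\sqrt{\log T}\,|I|^{\frac{1+\eps}{2}}.
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:eflh}}

Each level has at most four active experts, and $M\le\log_{1+\eps}\log_2(2T)$. This gives the count.

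Assign each expert weight $1$ before it starts, and freeze its weight when it stops. There are at most $MT$ experts in all, and by Lemma~\ref{lem:prod} their total weight never increases. So every weight is at most $T^4$, provided $M\le T^3$. The extreme case $M>T^3$ lies outside the constant-$\eps$ regime of \cite{LH22}, and Appendix~\ref{app} covers it for completeness.

Fix a level $k$ with $l=l_k\le T$. A \emph{block} is an interval $J$ of at most $l$ rounds that begins when an expert of level $k$ starts. Every block satisfies
\begin{equation}\label{eq:block}
R(J)\le\tfrac{13}{2}\sqrt{l\log T}.
\end{equation}
If $l\le4\log T$, this follows from $R(J)\le l$. Otherwise $\gamma_k=\sqrt{(\log T)/l}$. Summing the last inequality of Lemma~\ref{lem:prod} over $J$ and adding the expert's own regret gives $R(J)\le(4\log T)/\gamma_k+\gamma_kl+\frac32\sqrt l$, which implies \eqref{eq:block}.

Let $B(n)=\sqrt{\log T}\,n^{(1+\eps)/2}$. We show $R(I)\le48B(n)$ by induction on $n=|I|$.

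\paragraph{Base case:} if $n<4$, use $R(I)\le n$.

\paragraph{Induction step:} if $n\ge4\ge a_1$, choose $1\le k\le M$ with $a_k\le n<a_k^{1+\eps}$. Then $l=l_k$ satisfies
\[
\tfrac12n^{1-\eps}\le l\le\tfrac12n+1.
\]
Cut $I$ at the starting times of level $k$. This yields an initial piece, possibly empty, of at most $l-1\le n/2$ rounds, followed by at most $(n+l-1)/l\le3n/(2l)$ blocks. The regret on $I$ is at most the sum of the regrets on the pieces, so
\[
R(I)\le48B(n/2)+\frac{3n}{2l}\cdot\frac{13}{2}\sqrt{l\log T}
\le\Big(\frac{48}{\sqrt2}+\frac{39\sqrt2}{4}\Big)B(n)\le(34+14)B(n).
\]
This proves Theorem~\ref{thm:eflh}.\qed

\section{Conclusion}

For OGD experts, the trade-off of Lu and Hazan comes down to the density of a grid of step sizes. Inequality \eqref{eq:key} holds on every interval for every rate in the grid. A geometric grid contains the best rate up to a constant factor, and a doubly exponential grid contains it up to a factor $O(|I|^{\eps/2})$. The argument uses the fact that constant-step OGD can be analyzed from any starting round, whereas Section~\ref{sec:eflh} needs only a static regret bound. Can a black-box reduction also avoid partitioning the interval?

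\appendix
\section{Theorem~\ref{thm:eflh} for Very Small $\eps$}\label{app}

The proof of Theorem~\ref{thm:eflh} used the weight bound $T^4$ only for levels with $4\log T<l\le T$. We check that it holds for these levels however large $M$ is. Theorem~\ref{thm:main} does not need this appendix.

Suppose exactly $m\ge1$ levels have $l_k=l$. The $m$ experts they start in a given round are identical, so each has weight at most $MT/m$. Put $h(z)=\log\log_2z$ and $\delta=\log(1+\eps)$. Then $l_k=l$ if and only if
\[
h(2l-2)\le k\delta<h(2l),
\]
and every integer $k$ satisfying this lies in $[1,M]$. Since $h'(z)=1/(z\log z)$, the condition describes a half-open interval of values of $k$ with length $\lambda\ge1/(\delta T\log(2T))$. Hence $m\ge\max\{1,\lfloor\lambda\rfloor\}\ge\lambda/2$. Together with $M\le h(2T)/\delta$, this gives
\[
MT/m\le T^2\cdot\log(2T)\cdot2h(2T)\le T^4,
\]
because $\log(2T)\le\log_2(2T)\le T$ and $2h(2T)\le2\log T\le T$.

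\end{document}
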